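# Inexact Evaluation in M-convex Function Minimization and a Tight Error Bound for the Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the problems treated by scaling algorithms can be solved when each function value carries an adversarial error of at most $\delta$. For the resource allocation problem with $n$ activities, total resource $B$ and a submodular constraint, we assume that only the total cost of a possibly partial allocation can be observed. We give a randomized algorithm, polynomial in $n$ and $\log B$, whose expected error is $\mathrm{O}(\sqrt n\,\delta)$. This is optimal up to a constant factor for polynomially many evaluations, even under a single budget constraint. For a general M-convex function with a bounded domain, we obtain error $(n^2+1)\delta$ in deterministic polynomial time. Neither bound depends on the size of the domain or on the range of the costs.

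**Keywords:** discrete optimization, M-convex function, polymatroid, resource allocation, inexact oracle.

## 1 Introduction

A scaling algorithm distributes exponentially many units of a resource after looking at polynomially many function values. When these values come from a simulation or a measurement, one wrong comparison may misplace many units. It is therefore natural to ask how much of the accuracy of the data can be retained in the solution.

Let $V$ be a set of $n\ge2$ elements, and denote by $\chi_v$ the unit vector of $v\in V$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}\neq\emptyset$ is *M-convex* [12] if it has the following property:

**(M-EXC)** For $x,y\in\mathrm{dom}\,f$ and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ and
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

A basic example is the resource allocation problem. Let $\rho:2^V\to\mathbf Z$ be nondecreasing and submodular with $\rho(\emptyset)=0$. Write $x(T)=\sum_{v\in T}x(v)$, and put
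$$B=\rho(V),\qquad P=\{x\in\mathbf Z_+^V\mid x(T)\le\rho(T)\ (T\subseteq V)\}.$$
The set $P$ is an integral polymatroid, and its vectors with $x(V)=B$ are its *bases*. For convex functions $f_v:\mathbf Z\to\mathbf R$, the problem is
$$\text{(RAP)}\qquad\text{Minimize } f(x)=\sum_{v\in V}f_v(x(v))\ \text{ over the bases } x \text{ of } P.$$
The formulation with a general lower bound in [16] reduces to this one by translation. With exact values, (RAP) is solved in polynomial time by the scaling algorithm of Hochbaum [8], corrected by Moriguchi–Shioura [11]. Scaling algorithms for general M-convex functions are due to Shioura [16] and Tamura [18].

In this paper we are given a number $\delta>0$ and an oracle $\tilde f$ with $|\tilde f(x)-f(x)|\le\delta$. The errors may be chosen adaptively by an adversary. For an M-convex function, the oracle answers on $\mathrm{dom}\,f$ and reports infeasibility elsewhere. For (RAP), it answers on all of $P$, that is, also for partial allocations, and reports infeasibility elsewhere. The individual costs $f_v$ are hidden. Running time counts oracle calls and arithmetic operations. The *error* $\mathrm{err}(x)$ of a feasible solution $x$ is $f(x)$ minus the optimal value.

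Inexact oracles have been studied in several neighboring settings. For convex functions of continuous variables, error $\mathrm{O}(n\delta)$ is attainable (Belloni et al. [1]), and the factor $n$ is in general necessary up to logarithms (Risteski–Li [15]). Lower bounds for linear and submodular objectives appear in Singer–Vondrák [17] and Hassidim–Singer [7]. Chierichetti et al. [2] showed that a linear function on $\{0,1\}^n$ can be learned within $\mathrm{O}(\sqrt n\,\delta)$, and that polynomially many evaluations leave an error $\Omega(\sqrt{n/\log n}\,\delta)$; see also [3]. Lattimore–Szepesvári–Weisz [9] obtained the factor $\sqrt d$ for linear models of dimension $d$ from optimal experimental designs. These results on linear functions do not settle (RAP), whose costs have up to $nB$ parameters and whose feasible set is given implicitly. In discrete convex analysis, the closest result is that of Oki–Sakaue [13], who proved that the local errors of the greedy algorithm accumulate only additively. For (RAP) this gives error $\mathrm{O}(B\delta)$ in pseudo-polynomial time.

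Our main result determines the best possible error for (RAP). We give a randomized algorithm with expected error $\mathrm{O}(\sqrt n\,\delta)$ and running time polynomial in $n$ and $\log B$ (Theorem 4.3). We also show that every algorithm with polynomially many evaluations has error $\Omega(\sqrt n\,\delta)$ on some instance (Theorem 5.1). Thus the attainable loss per activity is $\Theta(\delta/\sqrt n)$, far below the precision of a single evaluation. For general M-convex functions with a bounded domain, we prove the weaker bound $(n^2+1)\delta$ (Theorem 2.5). We know of no earlier bound for either problem that is independent of the size of the domain.

The algorithm for (RAP) changes many activities in each evaluation. The minimizer cut property with scaling shows that only $\mathrm{O}(\log n)$ step lengths matter for each activity. A greedy procedure then packs these steps into feasible experiments.

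Section 2 treats general M-convex functions. Section 3 constructs the experiments, and Section 4 applies them to (RAP). The lower bound is proved in Section 5.

## 2 A Descent Algorithm for M-convex Function Minimization

In this section $f$ is an M-convex function with a bounded domain, and a vector $x_0\in\mathrm{dom}\,f$ is given. Let $L\ge n$ be an integer upper bound on the $\ell_\infty$-diameter of $\mathrm{dom}\,f$. The diameter itself can be computed in polynomial time [16]. We use the following known results.

**Proposition 2.1** ([12, Chapter 6]).
(i) *The sum $x(V)$ is constant on $\mathrm{dom}\,f$, and $f$ is convex along each direction $\chi_v-\chi_u$.*
(ii) *The function $y\mapsto f(-y)$ is M-convex. So is the restriction of $f$ to an integer box that meets $\mathrm{dom}\,f$.*
(iii) *For $U\subseteq V$, the function $h(z)=\min\{f(y)\mid y=z\text{ on }U\}$ on $\mathbf Z^U$ is supermodular: $h(z)+h(z')\le h(z\vee z')+h(z\wedge z')$.*

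**Theorem 2.2** (a case of the minimizer cut property with scaling [18]; see [16, Theorem 4.1]). *Let $x\in\mathrm{dom}\,f$, $u\in V$, and let $\alpha$ be a positive integer. If $f(x+\alpha(\chi_v-\chi_u))\ge f(x)$ for all $v\in V$, then some minimizer $x^*$ of $f$ satisfies $x^*(u)\ge x(u)-(n-1)(\alpha-1)$.*

We obtain a starting point from Algorithm SCALING1 of [16, Section 3]. It maintains vectors $x\in\mathrm{dom}\,f$ and $l\le x$, starts from $l(w)=x_0(w)-L$ $(w\in V)$, and stops with $l=x$. The vector $l$ changes only as follows. For some $u$, the algorithm finds $v$ minimizing $f(x+\chi_v-\chi_u)$ and raises $l(v)$ to $x'(v)$, where $x'=x+\chi_v-\chi_u\ge l$. The proof that it stops in time polynomial in $n$ and $\log L$ uses only $x'\in\mathrm{dom}\,f$, and so remains valid when $\tilde f$ replaces $f$. The next lemma is the analogue for this algorithm of the bound in [13].

**Lemma 2.3.** *When run with $\tilde f$, Algorithm* SCALING1 *returns a vector of error at most $2nL\delta$.*

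*Proof.* Consider one update of $l$. Let $y\in\mathrm{dom}\,f$ satisfy $y\ge l$ and $y(v)<x'(v)$. By (M-EXC) for $x'$, $y$ and $v$, there is $w$ with $y(w)>x'(w)\ge l(w)$ and
$$f(y+\chi_v-\chi_w)\le f(y)+f(x')-f(x+\chi_w-\chi_u)\le f(y)+2\delta.$$
Hence $\min\{f(y)\mid y\ge l\}$ grows by at most $2\delta$ for each unit by which $l(v)$ is raised. This minimum is initially $\min f$ and finally $f(x)$, and $l(V)$ grows by $nL$ in total. □

For $x\in\mathrm{dom}\,f$ and disjoint sets $U,W\subseteq V$, define the *gain*
$$G_x(U,W)=f(x)-\min\{f(y)\mid y\le x\text{ on }U,\ y\ge x\text{ on }W,\ y=x\text{ elsewhere}\}.$$
It is nonnegative and nondecreasing in both sets. Part (ii) below adapts the random-set argument of Feige–Mirrokni–Vondrák [4].

**Lemma 2.4.**
(i) *There are distinct $u,v\in V$ with $G_x(\{u\},\{v\})\ge4\,\mathrm{err}(x)/n^2$.*
(ii) *If $S$ is a uniformly random subset of $V$, then $\mathrm E\,G_x(V\setminus S,S)\ge\mathrm{err}(x)/4$.*

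*Proof.* We first show that $G_x(U\cup U',W)\le G_x(U,W)+G_x(U',W)$ for pairwise disjoint $U,U',W$. Restrict $f$ to the box in the definition of the left-hand side, and let $y$ be a minimizer there. Let $h$ be the function on $\mathbf Z^{U\cup U'}$ obtained from this restriction as in Proposition 2.1 (iii). Let $z$ agree with $y$ on $U$ and with $x$ on $U'$, and define $z'$ in the opposite way. Then $h(z\wedge z')=f(y)$ and $h(z\vee z')=f(x)$. Supermodularity gives
$$f(x)-f(y)\le\{f(x)-h(z)\}+\{f(x)-h(z')\}\le G_x(U,W)+G_x(U',W).$$
Applying this to $y\mapsto f(-y)$ shows that $G_x$ is also subadditive in its second argument.

Let $x^*$ be a minimizer of $f$, and put $U=\{u\mid x^*(u)<x(u)\}$ and $W=\{v\mid x^*(v)>x(v)\}$. Then $G_x(U,W)=\mathrm{err}(x)$.

(i): Split $U$ and $W$ into singletons, and use $|U||W|\le n^2/4$.

(ii): Splitting $U$ and $W$ by $S$ bounds $\mathrm{err}(x)$ by a sum of four identically distributed gains. One of them is $G_x(U\setminus S,W\cap S)\le G_x(V\setminus S,S)$. □

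**Algorithm** DESCENT
**Step 0:** Obtain $x$ by running SCALING1 with $\tilde f$.
**Step 1:** Repeat the following $\lceil n^2\ln(2nL)\rceil$ times. Replace $x$ by a minimizer of $\tilde f$ among the feasible vectors $x+2^j(\chi_v-\chi_u)$ with $u,v\in V$ and $1\le2^j\le L$. □

**Theorem 2.5.** *Algorithm* DESCENT *finds a vector of error at most $(n^2+1)\delta$ in time polynomial in $n$ and $\log L$.*

*Proof.* Round the length of the exchange in Lemma 2.4 (i) down to a power of two. By convexity, at least half of its gain remains. Hence one iteration turns an error $\Delta$ into at most $(1-2/n^2)\Delta+2\delta$. The claim follows from Lemma 2.3. □

## 3 Estimating Separable Costs on a Polymatroid

Let $Q\subseteq\mathbf Z_+^V$ be an integral polymatroid with a membership oracle. We use two of its standard properties [5]. First, an integer vector $a\ge0$ dominated by a point of the convex hull of $Q$ belongs to $Q$. Second, the maximal vectors of $Q$ below a given vector all have the same sum.

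A *step* is a pair $i=(v,s)$ such that $s\ge1$ is a power of two and $s\chi_v\in Q$. We call $s$ its *length*. Put $p=\lfloor\log_2n\rfloor$. We fix a nonempty set $I$ of steps with at most $10p$ steps at each $v\in V$, and put $N=|I|\le10np$.

For a set $A\subseteq I$ with at most one step at each element, define its *load* by $\chi(A)=\sum_{(v,s)\in A}s\chi_v$. We call $A$ a *block* if $\chi(A)\in Q$, and a *loose block* if $\sum_{(v,s)\in A}(2s-1)\chi_v\in Q$. Every subset of a block is a block. Blocks will be our experiments, and a good solution will be described by a loose block.

**Lemma 3.1.** *Given weights $\omega\in\mathbf R_+^I$, we can find in polynomial time a block $A$ such that $\omega(W)\le4\omega(A)$ for every loose block $W$.*

*Proof.* Start with $z=0$, and scan the steps $(v,s)$ in nonincreasing order of the ratio $\omega(v,s)/s$. Accept $(v,s)$, and add $s\chi_v$ to $z$, if both of the following hold:

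(a) its weight is at least twice that of the last step accepted at $v$, if there is one;

(b) $z+s\chi_v\in Q$.

Let $A'$ be the set of accepted steps, and let $A$ consist of the last accepted step at each element. Then $A$ is a block, and $\omega(A')\le2\omega(A)$ by (a).

Let $W$ be a loose block. Its steps that were accepted or failed (a) have total weight at most $2\omega(A)$. Let $W'$ be the set of its other steps, all of which failed (b).

For $t>0$, let $W'_t$ consist of the steps of $W'$ with ratio at least $t$, and let $z_t$ be the vector $z$ after all steps with ratio at least $t$ have been scanned. Put $b=\sum_{(v,s)\in W'_t}(2s-1)\chi_v\in Q$. Extend $z_t$ to a maximal vector $z'\in Q$ below $z_t\vee b$. Then $z'(V)\ge b(V)$. Moreover, $z'(v)-z_t(v)\le s-1$ for $(v,s)\in W'_t$, and $z'=z_t$ at all other elements. Hence
$$z_t(V)\ge\sum_{(v,s)\in W'_t}s.$$
Integration over $t$ gives $\omega(A')\ge\omega(W')$. Thus $\omega(W)\le4\omega(A)$. □

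We construct two families of blocks. The first is built by increasing a logarithmic potential, in the manner of optimal design [9] and of the ellipsoidal approximation of polymatroids [6].

**Lemma 3.2.** *We can find in polynomial time a list $\mathcal A$ of blocks, containing all singletons, with the following property. If $q_i$ is the fraction of the list that contains $i$, then $\sum_{i\in W}1/q_i\le16N$ for every loose block $W$.*

*Proof.* Start with the $N$ singletons. Apply Lemma 3.1 with $\omega_i=1/q_i$. If the resulting block satisfies $\omega(A)\le4N$, we are done. Otherwise, append $A$ and repeat.

Let $t$ be the length of the list, and let $m_i=tq_i$. Appending $A$ increases $\sum_i\ln m_i$ by at least $\sum_{i\in A}1/(2m_i)>2N/t$. Therefore $2N\ln(t/N)\le\sum_i\ln m_i\le N\ln t$ holds throughout, and so $t\le N^2$. □

The second family will control the few large estimation errors. A direct greedy covering would give $\sqrt{n\log n}$ in the next lemma. We remove the logarithm by merging blocks when their steps are shortened.

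**Lemma 3.3.** *We can find in polynomial time a family $\mathcal C$ of $\mathrm{O}(\sqrt n)$ blocks such that every loose block has $\mathrm{O}(\sqrt n)$ steps outside the union of $\mathcal C$.*

*Proof.* Put $k=\lceil\sqrt n\rceil$. We proceed in rounds. A round starts with a set $I'\subseteq I$ having at most $\ell$ steps at each element. Initially $I'=I$ and $\ell=10p$.

Put $\tau=k$ if $\ell\le32$, and $\tau=k\ell^2$ otherwise. Apply Lemma 3.1 $\tau$ times, each time giving weight one to the steps of $I'$ not yet covered in this round, and weight zero to the rest. Intersect the resulting *provisional* blocks with $I'$. If a loose block has $r$ steps in $I'$ that remain uncovered, then each application covered at least $r/4$ new steps. Thus
$$r\le4n\ell/\tau.\tag{3.1}$$
If $\ell\le32$, add the provisional blocks to $\mathcal C$ and stop. In this case $r\le128k$.

Suppose that $\ell>32$, and put $J=\lceil3\log_2\ell\rceil\le\ell/2$. Let $g(v)$ be the largest length of a covered step at $v$, or $0$ if there is none. If $g(v)>0$, assign $v$ to a provisional block containing $(v,g(v))$. We divide the steps $(v,s)\in I'$ into three kinds.

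*Steps with $s>g(v)$* are discarded. By (3.1), a loose block contains at most $4k/\ell$ of them.

*Steps with $s\le g(v)/2^J$* are covered now. Number those at $v$ by $j=0,1,\dots$ in decreasing order of length, so that the $j$-th has length at most $g(v)/2^{J+j}$. For each $j<\ell$, divide the provisional blocks into $\lceil\tau/2^{J+j}\rceil$ groups of at most $2^{J+j}$ blocks. For each group, collect the $j$-th steps of the elements assigned to its blocks. The load of this collection is at most $2^{-(J+j)}$ times the sum of the loads in the group, so the collection is a block. We add these blocks to $\mathcal C$. Their number, over all $j$, is at most $2k/\ell+\ell$.

*The remaining steps* number at most $J$ at each element. They form the set $I'$ of the next round, with $\ell:=J$.

The value $\ell$ at least halves in each round. Over the rounds with $\ell>32$, we therefore have $\sum1/\ell\le1/16$ and $\sum\ell\le20p$. Both claims follow. □

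Each block is tested with a fixed set of sign vectors. Rabani–Shpilka [14] construct, in time polynomial in $n$ and $1/\eta$, a subset of $\{\pm1\}^V$ that meets every halfspace containing more than an $\eta$-fraction of $\{\pm1\}^V$. Let $\mathcal E$ be such a set for $\eta=1/(4n^4)$. The proof of the next lemma follows Montgomery-Smith's estimate for Rademacher sums [10].

**Lemma 3.4.** *Let $\theta=20\delta/p$. If $e\in\mathbf R^V$ satisfies $\sum_v\varepsilon(v)e(v)\le8\delta$ for all $\varepsilon\in\mathcal E$, then*
$$\sum_{v:\,|e(v)|\ge\theta}|e(v)|\le20\delta,\qquad\sum_{v:\,|e(v)|<\theta}e(v)^2\le800\,\delta^2/p.$$

*Proof.* Let $\varepsilon$ be uniformly random in $\{\pm1\}^V$, and put $Y=\sum_v\varepsilon(v)e(v)$. It suffices to show that, if either inequality fails, then $Y\ge10\delta$ with probability at least $16^{-p}/2\ge1/(2n^4)$.

Suppose that the first inequality fails. Then some set of at most $p$ entries has absolute sum at least $p\theta=20\delta$. With probability at least $2^{-p}/2$, their signs agree with $\varepsilon$ and the other terms have a nonnegative sum.

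Suppose that the second inequality fails, so that its left-hand side exceeds $2p\theta^2$. Form $p$ disjoint groups of these entries, each with sum of squares in $[\theta^2,2\theta^2)$. The signed sum $Z$ of a group is symmetric and satisfies $\mathrm EZ^4\le3(\mathrm EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr[Z\ge\theta/2]\ge3/32$. By independence, $Y\ge p\theta/2=10\delta$ with probability at least $(3/32)^p/2$. □

Now let $c(a)=\sum_vc_v(a(v))$ with $c_v(0)=0$, and write $c_i=c_v(s)$ for $i=(v,s)$. Assume that we can evaluate a function $\tilde c$ on $Q$ which is within $2\delta$ of $c$ plus an unknown constant.

**Procedure** ESTIMATE$(Q,I)$
**Step 0:** Compute $\mathcal A$, $q$ and $\mathcal C$ by Lemmas 3.2 and 3.3.
**Step 1:** For each $A\in\mathcal A\cup\mathcal C$ and $\varepsilon\in\mathcal E$, split $A$ into $A^+$ and $A^-$ according to the signs $\varepsilon(v)$. Compute $D(A,\varepsilon)=\tilde c(\chi(A^+))-\tilde c(\chi(A^-))$.
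**Step 2:** Find $\hat c\in\mathbf R^I$ such that $|\hat c(A^+)-\hat c(A^-)-D(A,\varepsilon)|\le4\delta$ for all these pairs.
**Step 3:** Put $\gamma=\delta/(p\sqrt n)$. Put $\pi_i=\gamma/q_i$ if $i$ lies in a block of $\mathcal C$, and $\pi_i=\gamma/q_i+8\delta$ otherwise. Output $\hat c$ and $\pi$. □

**Theorem 3.5.** *Procedure* ESTIMATE *runs in polynomial time. For an absolute constant $K$, its output satisfies*
$$\sum_{i\in I}\max\{|\hat c_i-c_i|-\pi_i,0\}\le K\sqrt n\,\delta,\tag{3.2}$$
$$\pi(W)\le K\sqrt n\,\delta\quad\text{for every loose block }W.\tag{3.3}$$

*Proof.* The linear system in Step 2 is satisfied by $(c_i)$. Its coefficients are $0,\pm1$, so it can be solved in strongly polynomial time [19].

Put $e_i=\hat c_i-c_i$. Then $|e(A^+)-e(A^-)|\le8\delta$ for every tested pair. Hence Lemma 3.4 applies to the errors on each block of $\mathcal A\cup\mathcal C$, extended by zero to all of $V$. The singletons also give $|e_i|\le8\delta$.

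Consider first the steps with $|e_i|<\theta$. Averaging over $\mathcal A$ shows that the sum of $q_ie_i^2$ over these steps is at most $800\delta^2/p$. Since $|e_i|\le\gamma/q_i+q_ie_i^2/(4\gamma)$, they contribute at most $200\sqrt n\,\delta$ to (3.2).

A step with $|e_i|\ge\theta$ contributes nothing if it lies in no block of $\mathcal C$. The other such steps contribute at most $20\delta|\mathcal C|$ in total. This proves (3.2).

Finally, Lemmas 3.2 and 3.3 give $\pi(W)\le16N\gamma+\mathrm{O}(\sqrt n\,\delta)$, and $N\gamma\le10\sqrt n\,\delta$. □

## 4 Application to the Resource Allocation Problem

The objective function of (RAP), restricted to the bases, is M-convex. Thus Section 2 applies with $L=\max\{B,n\}$. An initial base is found by raising each coordinate in turn as far as possible, using binary search.

Fix a base $x$ and a set $S\subseteq V$. For $a\in\mathbf Z_+^V$, let $x[a]$ be the vector equal to $x+a$ on $S$ and to $x-a$ on $V\setminus S$. Let $y|_T$ denote the vector equal to $y$ on $T$ and to zero elsewhere. Define
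$$R=\{a\in\mathbf Z_+^V\mid x[a]\text{ is a base}\},$$
$$Q=\{a\in\mathbf Z_+^V\mid(x+a)|_S\in P,\ a\le x\text{ on }V\setminus S\}.$$
We have $0\in R\subseteq Q$. The set $Q$ is an integral polymatroid, being the direct sum of a minor of $P$ and a box.

Put $c(a)=f(x[a])-f(x)$. This function has the form $\sum_vc_v(a(v))$, where $c_v$ is convex and $c_v(0)=0$. Its minimum on $R$ is $-\Gamma$, where $\Gamma=G_x(V\setminus S,S)$.

For $a\in Q$, both $x[a]|_S$ and $x[a]|_{V\setminus S}$ belong to $P$, and their costs add up to $c(a)+f(x)+f(0)$. Hence
$$\tilde c(a)=\tilde f(x[a]|_S)+\tilde f(x[a]|_{V\setminus S})$$
is an oracle of the kind assumed in Section 3.

We extend univariate functions on the integers by linear interpolation. A base polyhedron intersected with an integer box is integral [5], which gives the following rounding property:

**(R)** If $z$ lies in the convex hull of $R$ and $h$ is separable, then some $a\in R$ satisfies $\lfloor z\rfloor\le a\le\lceil z\rceil$ and $h(a)\le h(z)$.

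Indeed, $z$ is a convex combination of vectors of $R$ in this box, and $h$ is affine on the box.

**Procedure** IMPROVE$(x)$
**Step 0:** Choose $S\subseteq V$ uniformly at random.
**Step 1:** For each $u\notin S$, $v\in S$ and power of two $\beta\le B$, call $b=\beta(\chi_u+\chi_v)$ *cheap* if $b\in R$ and $\tilde f(x[b])\le\tilde f(x)+2\delta$. For each $v\in V$, let $w(v)$ be the largest value of $b(v)$ over the cheap vectors $b$, or $0$ if there are none.
**Step 2:** Let $I$ consist of the steps $(v,s)$ of $Q$ with $w(v)/(16n)\le s\le2n\,w(v)$. If $I=\emptyset$, output $x$. Otherwise obtain $\hat c$ and $\pi$ from ESTIMATE$(Q,I)$.
**Step 3:** For $v\in V$, let $h_v$ be the lower convex envelope of $(0,0)$ and the points $(s,\hat c_i+\pi_i)$ with $i=(v,s)\in I$. Its value is $+\infty$ outside the range of these points.
**Step 4:** Find $a'\in R$ minimizing $h(a)=\sum_vh_v(a(v))$, and output $x[a']$. □

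There are at most $2\log_2n+6\le10p$ steps at each element, as required in Section 3. In terms of $x[a]$, Step 4 minimizes an M-convex function whose values are known exactly. It can therefore be carried out by SCALING1.

**Lemma 4.1.** *There is $a^\circ\in R$ such that $c(a^\circ)\le-\Gamma/2+2\delta$ and*
$$w(v)/(4n)\le a^\circ(v)\le2n\,w(v)\quad\text{whenever }a^\circ(v)>0.$$

*Proof.* Let $f'$ be the restriction of $f$ to the bases $x[a]$ with $a\in R$. It is M-convex.

Take $u\notin S$, and put $\alpha=\max\{2w(u),1\}$. No vector $\alpha(\chi_u+\chi_v)$ with $v\in S$ is cheap. Hence $f'(x+\alpha(\chi_v-\chi_u))\ge f'(x)$ for all $v\in V$. By Theorem 2.2, we may impose the bound $a(u)\le2n\,w(u)$ without changing the minimum. The restricted function is again M-convex and has $x$ in its domain, so we can treat all elements outside $S$ in turn. The elements of $S$ are treated in the same way after reversing signs. Thus $c$ has a minimizer $a^*$ on $R$ with $a^*\le2n\,w$.

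For each $v$, let $b^v$ be a cheap vector with $b^v(v)=w(v)$, or $0$ if $w(v)=0$. Then $c(b^v)\le4\delta$ and $b^v\le w$. The vector
$$z=\frac12a^*+\frac1{2n}\sum_{v\in V}b^v$$
lies in the convex hull of $R$. It satisfies $c(z)\le-\Gamma/2+2\delta$ and $w/(2n)\le z\le2n\,w$. Apply (R) to $z$ and $c$, and note that $\max\{1,\lfloor t\rfloor\}\ge t/2$ for $t\ge0$. □

**Lemma 4.2.** *Whatever admissible answers the oracle gives, the output $x'$ of* IMPROVE$(x)$ *satisfies*
$$f(x')\le f(x)-\Gamma/8+(4K+1)\sqrt n\,\delta.$$

*Proof.* Take $a^\circ$ from Lemma 4.1. For each $v$ with $a^\circ(v)>0$, let $s_v$ be the least power of two that is at least $\max\{1,a^\circ(v)/4\}$. Then $2s_v-1\le a^\circ(v)$. Hence the pairs $(v,s_v)$ belong to $I$ and form a loose block $W$. If $I=\emptyset$, then $a^\circ=0$ and $\Gamma\le4\delta$, which proves the claim. Assume that $I\ne\emptyset$.

For $i=(v,s_v)\in W$, put $\lambda_i=a^\circ(v)/(4s_v)\le1$. Since $s_v\le a^\circ(v)$, convexity gives $\lambda_ic_i\le c_v(a^\circ(v))/4$. Using (R) for $a^\circ/4$, and then (3.2) and (3.3), we obtain
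$$h(a')\le h(a^\circ/4)\le\sum_{i\in W}\lambda_i(\hat c_i+\pi_i)\le\frac14c(a^\circ)+3K\sqrt n\,\delta.$$

On the other hand, each point $(a'(v),h_v(a'(v)))$ is a convex combination of the points defining $h_v$. Let $\mu_i\in[0,1]$ be the coefficient of the step $i$ in these combinations. By the convexity of $c_v$ and (3.2),
$$c(a')\le\sum_{i\in I}\mu_ic_i\le\sum_{i\in I}\mu_i(\hat c_i+\pi_i)+K\sqrt n\,\delta=h(a')+K\sqrt n\,\delta.$$
The claim follows from the two displayed inequalities and Lemma 4.1. □

**Algorithm** INEXACT_RAP
**Step 0:** Obtain a base $x$ by running SCALING1 with $\tilde f$.
**Step 1:** Repeat $x:=$ IMPROVE$(x)$ for $\lceil32\ln(2nL)\rceil$ iterations, and output $x$. □

**Theorem 4.3.** *Suppose that the total cost in* (RAP) *can be evaluated within $\delta$ at every vector of $P$. Then Algorithm* INEXACT_RAP *runs in time polynomial in $n$ and $\log B$, and returns a base with expected error $\mathrm{O}(\sqrt n\,\delta)$. The implied constant is absolute.*

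*Proof.* The value $\Gamma$ depends only on $x$ and $S$, and $S$ is drawn after $x$ is fixed. Lemmas 2.4 (ii) and 4.2 give
$$\mathrm E[\mathrm{err}(x')\mid x]\le\frac{31}{32}\,\mathrm{err}(x)+(4K+1)\sqrt n\,\delta.$$
The initial error is at most $2nL\delta$ by Lemma 2.3. Hence the final expected error is at most $\delta+32(4K+1)\sqrt n\,\delta$. Every step takes polynomial time. □

If we run the algorithm $k$ times and keep the output with the least value of $\tilde f$, the error is $\mathrm{O}(\sqrt n\,\delta)$ with probability at least $1-2^{-k}$.

## 5 A Lower Bound

We let the oracle answer with the mean of a random instance, a standard device in lower bounds for inexact oracles [2, 7, 17]. The instance has hidden demands on $\Theta(\log n)$ different scales. This gains a factor $\sqrt{\log n}$ over the known bound for linear functions, and matches Theorem 4.3.

**Theorem 5.1.** *There is a constant $\kappa>0$ such that the following holds for all sufficiently large $n$ and all $M$ with $n\le M\le\exp(n^{1/4})$. For every randomized algorithm making at most $M$ evaluations, there are an instance of* (RAP) *and an oracle on which the error is at least*
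$$\kappa\,\delta\sqrt{n\log n/\log M}$$
*with probability at least $1/2$. The instance has $P=\{x\in\mathbf Z_+^V\mid x(V)\le B\}$ with $B\le n\log_2n$.*

*Proof.* Put
$$r=\lfloor(\log_2n)/3\rfloor,\qquad B=\lfloor nr/16\rfloor,\qquad\tau=2\sqrt{B\ln M},\qquad\eta=\delta/\tau.$$
Draw independent demands $D_v$ $(v\in V)$, where $D_v=2^j$ with probability $2^{-j}/8$ for $j=0,\dots,r-1$, and $D_v=0$ otherwise. Define the convex costs $f_v(t)=-\eta\min\{t,D_v\}$, and put $\bar f(x)=\mathrm Ef(x)$.

The total demand has mean $nr/8$ and variance at most $n2^r/8$. By Chebyshev's inequality, it is at least $B$ with probability $1-\mathrm o(1)$. In that case the optimal value is $-\eta B$. On the other hand, $\Pr[D_v>0]\le1/4$, and so $\bar f(x)\ge-\eta B/4$ for every $x\in P$.

For $t\ge0$ we have
$$\mathrm E\min\{t,D_v\}^2\le\frac18\Big(\sum_{2^j\le t}2^j+\sum_{2^j>t}t^22^{-j}\Big)\le\frac t2.$$
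Thus, for fixed $x\in P$, the variable $-f(x)/\eta$ is a sum of independent terms in $[0,2^r]$ with total variance at most $B/2$. For large $n$ we have $2^r\tau\le B$, and Bernstein's inequality gives
$$\Pr\big[\,|f(x)-\bar f(x)|>\delta\,\big]\le2\exp\big(-\tau^2/(2B)\big)=2M^{-2}.\tag{5.1}$$

Let the oracle return $\bar f(x)$ if this is within $\delta$ of $f(x)$, and $f(x)$ otherwise. Fix the random choices of the algorithm. Consider its queries and its output $\hat x$ when all answers are given by $\bar f$. These points do not depend on the demands. By (5.1), with probability $1-\mathrm o(1)$ we have $|f-\bar f|\le\delta$ at all of them. The algorithm then outputs $\hat x$, and $f(\hat x)\ge-\eta B/4-\delta$.

Consequently, with probability $1-\mathrm o(1)$ the error is at least
$$\frac34\eta B-\delta\ge\frac12\eta B=\frac\delta4\sqrt{B/\ln M}.$$
Averaging over the random choices of the algorithm yields one vector of demands with the stated property. □

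For $M=n^k$ with a fixed $k$, the bound is $\Omega(\sqrt n\,\delta)$. Since $B\le n\log_2n$, it applies even to algorithms that are polynomial in $n$ and $B$.

## 6 Concluding Remarks

Theorems 4.3 and 5.1 show that the best error attainable for (RAP) in randomized polynomial time has order exactly $\sqrt n\,\delta$. We have not tried to reduce the degree of the polynomial, which is large.

The corresponding question for general M-convex functions remains open. After a slack variable is added, the instances of Section 5 are M-convex functions in $n+1$ variables, and the proof applies unchanged. The optimal factor therefore lies between the orders $\sqrt n$ and $n^2$.

Two further questions concern (RAP) itself. Our experiments use partial allocations, and we do not know whether the factor $\sqrt n$ is attainable when only bases can be evaluated. We also do not know whether the random choice of $S$, the only use of randomness in the algorithm, can be avoided. Under either restriction, Theorem 2.5 still gives error $(n^2+1)\delta$.
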